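\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Vio}{\mathrm{Vio}}
\DeclareMathOperator{\sech}{sech}

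\begin{document}

\title{A Sampling Theorem for Online Newton Methods with Time-varying Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online optimization with time-varying linear equality constraints when each round allows only $N$ Newton steps. Suppose that the increments of the optima occupy a fraction $\alpha$ of all frequencies. The problems are locally smooth and nondegenerate, and otherwise adversarial. If $\alpha<1-2^{-N}$, an algorithm that does not know the frequencies has bounded dynamic regret and constraint violation, provided that it starts near the optimum and the increments are below a constant that depends on the band and on $N$. If $\alpha>1-2^{-N}$, every randomized algorithm with $N$ second-order evaluations of the current loss has linear worst-case regret and violation, however small the increments. For one Newton step, the threshold is twice the Nyquist rate. Beyond the threshold, we find the exact exponent of the tracking error as the increments shrink. Finally, let the optima be bounded and analytic in a known strip. After a transient, one Newton step per round attains the exponentially small worst-case error of the best full-information algorithm, up to a factor that tends to one as the sampling period tends to zero. All results assume exact evaluations and arithmetic.
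\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} online optimization, a decision is committed before the loss and the constraints of the round are known. In real-time applications, there is also too little time to solve a problem once it has been revealed. Only a few iterations are performed before the next one arrives.

Performance is measured by dynamic regret and constraint violation, which are usually bounded in terms of the path length $V_T$ of the optima. The online Newton's method of \cite{ONM} has $O(V_T+1)$ regret with one step per round. Lupien and Lesage-Landry \cite{OPENM} add a projection to handle time-varying linear equality constraints. Their method, \texttt{OPEN-M}, comes with $O(V_T+1)$ bounds on both metrics. These bounds are linear in the horizon $T$ whenever the optimum keeps moving at a steady pace. Moreover, they would follow from any update that contracts the error linearly. They therefore leave open what quadratic convergence is worth online.

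Prediction-correction methods exploit smoothness in time. With sampling period $\tau$, the point predicted in \cite{Simonetto} has error $O(\tau^2)$. For unconstrained problems, extrapolating past iterates gives $O(\tau^k)$ for any fixed order $k$, if the correction contracts by a factor below $1/(2^k-1)$ \cite{SHARP}. These guarantees leave a positive error in every round.

Vanishing error is obtained by internal-model designs \cite{BCZ,BVS}, including under equality constraints \cite{Casti}. They require the variation to come from a known finite-dimensional system, which in the linear case has finitely many frequencies. Lower bounds on the tracking error are available for first-order methods \cite{Madden}.

In signal processing, it is classical that a signal sampled above its Nyquist rate can be predicted arbitrarily well from exact past samples \cite{Szego,Splett,Dokuchaev}. An online algorithm has no exact samples of the optimum. Its samples are only as accurate as its earlier predictions allow, and a more accurate predictor amplifies their errors more. The question is when this loop can drive itself to zero error.

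In this work, we locate the threshold. Let the increments of the optima have norm at most $\overline v$ and occupy a fraction $\alpha$ of the frequencies. Under the local assumptions of Section~\ref{sec:back}, with a good initial point and one second-order evaluation per round, the minimax cumulative tracking error is
\[
\begin{cases}
O(1) & \text{if }\alpha<1/2\text{ and $\overline v$ is small enough},\\
\overline v^{\,\frac{\alpha}{2\alpha-1}+o(1)}\,T & \text{if }\alpha>1/2.
\end{cases}
\]
In the first line, the admissible $\overline v$ depends on the band. In the second, $T\to\infty$ and then $\overline v\to0$. Regret and violation are bounded in the first regime, although $V_T$ may grow linearly, and they are linear in the second. The path-length bound corresponds to the endpoint $\alpha=1$. With $N$ evaluations the threshold is $1-2^{-N}$ (Theorems~\ref{thm:up} and~\ref{thm:low}). With one gradient in place of a Newton step, no band of positive measure can be tracked with sublinear error (Corollary~\ref{cor:grad}).

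We also treat optima that are bounded and analytic in a strip of half-width $K$ sampling periods. As $K\to\infty$, one Newton step per round reaches the error $(1+o(1))\sqrt{8K}e^{-\pi K/2}$ per unit of amplitude. Solving every past problem exactly does no better in the worst case (Theorem~\ref{thm:an}). To our knowledge, both the threshold and this equivalence are new.

\section{Background}\label{sec:back}

\subsection{Problem definition}
The problem of round $t=1,2,\dots$ is
\[
\min_{\xx\in\R^n} f_t(\xx)\quad\text{s.t.}\quad \Am_t\xx=\bb_t,
\]
where $f_t$ is twice continuously differentiable and $\Am_t\in\R^{p\times n}$ has rank $p<n$. Its optimum is $\xx_t^*$. Our upper bounds use only that $\xx_t^*$ is feasible and stationary, so convexity is not needed.

An \emph{$N$-call algorithm} first plays $\xx_t$. It then sees $\Am_t$ and $\bb_t$, and evaluates $(f_t,\nabla f_t,\nabla^2f_t)$ at $N$ adaptively chosen points. It cannot evaluate earlier losses again. Its memory and computation are unrestricted. We write $q=2^N$, $e_t=\norm{\xx_t-\xx_t^*}$, $\Err(T)=\sum_{t=1}^Te_t$, and
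\begin{align*}
R_{\mathrm d}(T)&=\sum_{t=1}^T\big[f_t(\xx_t)-f_t(\xx_t^*)\big],\\
\Vio(T)&=\sum_{t=1}^T\norm{\Am_t\xx_t-\bb_t}.
\end{align*}
Vector norms are Euclidean and $\log$ is the natural logarithm.

\subsection{Preliminaries}
A \emph{filter} is a series $Q(w)=\sum_{j\in\Z}Q_jw^j$ with $\norm Q_1=\sum_j|Q_j|<\infty$. We identify it with the function $\omega\mapsto Q(e^{\mathrm i\omega})$ on the circle $\R/2\pi\Z$. It acts on bounded sequences by $(Q\vv)_t=\sum_jQ_j\vv_{t-j}$. We set $\norm\vv_\infty=\sup_t\norm{\vv_t}$.

A \emph{band} is a finite union $S=-S$ of closed arcs or points of the circle. Its \emph{occupancy} is $\alpha=|S|/2\pi$. A bounded sequence $(\vv_t)_{t\in\Z}$ has \emph{spectrum in $S$} if $Q\vv=0$ for every filter $Q$ that vanishes on a neighborhood of $S$. This holds, for instance, if $\vv_t=\int_Se^{\mathrm i\omega t}\,\mathrm d\mathbf m(\omega)$ for a finite vector measure $\mathbf m$.

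\begin{definition}
The optima belong to $\mathcal P(S,\overline v)$ if the increments $\vv_t=\xx_t^*-\xx_{t-1}^*$, $t\ge2$, extend to a sequence on $\Z$ with spectrum in $S$ and $\norm\vv_\infty\le\overline v$.
\end{definition}

For a low-pass trajectory, $1/\alpha$ is the ratio of the sampling rate to the Nyquist rate. Only the optima are restricted. The Hessians and the matrices $\Am_t$ may jump from one round to the next.

\subsection{Assumptions}
Let the columns of $\FF_t$ be an orthonormal basis of the null space of $\Am_t$. The following hold for all $t$, with positive constants $h,L,\beta,l,a$.

\begin{assumption}\label{as:1}
$\norm{(\FF_t^\top\nabla^2f_t(\xx_t^*)\FF_t)^{-1}}\le1/h$.
\end{assumption}
\begin{assumption}\label{as:2}
If $\norm{\xx-\xx_t^*}\le\beta$, then $\norm{\nabla^2f_t(\xx)-\nabla^2f_t(\xx_t^*)}\le L\norm{\xx-\xx_t^*}$.
\end{assumption}
\begin{assumption}\label{as:3}
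If $\norm{\xx-\xx_t^*}\le\beta$, then $|f_t(\xx)-f_t(\xx_t^*)|\le l\norm{\xx-\xx_t^*}$. Also, $\norm{\Am_t}\le a$.
\end{assumption}

These follow \cite{OPENM}, except that Assumption~\ref{as:1} concerns the reduced Hessian. The corresponding bound on the full Hessian implies it in the positive definite case. It does not in general, as $f=x_1x_2$ with the constraint $x_2=0$ shows.

We take $\gamma=\min\{\beta,h/(3L)\}$, or a known lower bound on it, as the unit of length. Thus $\beta\ge1$ and $L\le h/3$ from now on. As long as all $e_t\le1$,
\begin{equation}\label{eq:metrics}
|R_{\mathrm d}(T)|\le l\,\Err(T),\qquad \Vio(T)\le a\,\Err(T).
\end{equation}

\subsection{Newton update and extrapolation filters}
\begin{definition}[\texttt{OPEN-M} update \cite{OPENM}]
Let $\tilde\xx$ be the projection of $\xx$ onto $\{\Am_t\xx=\bb_t\}$. Then
\[
\mathcal N_t(\xx)=\tilde\xx-\FF_t\big(\FF_t^\top\nabla^2f_t(\tilde\xx)\FF_t\big)^{-1}\FF_t^\top\nabla f_t(\tilde\xx).
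\]
\end{definition}

The first lemma is the usual quadratic convergence estimate.

\begin{lemma}\label{lem:newton}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\norm{\xx-\xx_t^*}\le1$ implies $\norm{\mathcal N_t(\xx)-\xx_t^*}\le\norm{\xx-\xx_t^*}^2$.
\end{lemma}
\begin{proof}
Write $\tilde\xx-\xx_t^*=\FF_t\yy$, so that $\norm\yy\le\norm{\xx-\xx_t^*}$. Let $\mathbf M(s)=\FF_t^\top\nabla^2f_t(\xx_t^*+s\FF_t\yy)\FF_t$. Then $\norm{\mathbf M(s)-\mathbf M(0)}\le sL\norm\yy$ on $[0,1]$, and $\norm{\mathbf M(1)^{-1}}\le3/(2h)$. Since $\FF_t^\top\nabla f_t(\xx_t^*)=0$,
\[
\mathcal N_t(\xx)-\xx_t^*=\FF_t\mathbf M(1)^{-1}\int_0^1\big(\mathbf M(1)-\mathbf M(s)\big)\yy\,\mathrm ds.
\]
The norm of this vector is at most $\frac3{2h}\cdot\frac{3L}2\norm\yy^2\le\norm\yy^2$.
\end{proof}

A polynomial $Q$ with $Q(0)=1$ defines a linear predictor of $\vv_t$ from its past. Its bias is $\norm{Q\vv}_\infty$, and it amplifies errors in the data by at most $\norm Q_1$. The second lemma balances the two. It uses the outer function of Szeg\H o--Kolmogorov prediction theory \cite{Szego}. A related balance underlies exponentially accurate sigma-delta quantization \cite{Gunturk}.

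\begin{lemma}\label{lem:filter}
Let $S$ have occupancy $\alpha<\alpha'<1$. There is $C=C(S,\alpha')$ with the following property. For all $0<\delta\le\overline v$, some real polynomial $Q$ with $Q(0)=1$ and degree at most $C(1+\log(\overline v/\delta))$ satisfies
\[
\norm{Q\vv}_\infty+\delta\norm Q_1\le C\,\overline v^{\,\alpha'}\delta^{1-\alpha'}
\]
for every $\vv$ with spectrum in $S$ and $\norm\vv_\infty\le\overline v$.
\end{lemma}
\begin{proof}
Choose a smooth even function $\chi(\omega)=\chi_0+2\sum_{j\ge1}\chi_j\cos j\omega$ with values in $[0,1]$, equal to $1$ on an open set $U\supset S$, and with mean $\chi_0<\alpha'$. The function $\exp(-2\sum_{j\ge1}\chi_jw^j)$ has real, absolutely summable Taylor coefficients. It equals $1$ at $w=0$ and has modulus $e^{\chi_0-\chi(\omega)}$ on the circle. Hence one of its Taylor polynomials $P$ satisfies $P(0)=1$ and
\[
\sup_\omega|P|<e^{\alpha'},\qquad \sup_{\omega\in U}|P|<e^{\alpha'-1}.
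\]
Let $\psi$ be smooth, supported in $U$, and equal to $1$ near $S$. By the Cauchy--Schwarz inequality and Parseval's identity, a smooth function $G$ on the circle has $\norm G_1\le\sup|G|+2\sup|G'|$. Therefore
\[
\norm{P^j}_1\le Ce^{\alpha'j},\qquad\norm{\psi P^j}_1\le Ce^{(\alpha'-1)j},
\]
where the strict inequalities above absorb the factor $j$ from differentiation. Since $(1-\psi)P^j$ vanishes near $S$, we have $P^j\vv=(\psi P^j)\vv$. Take $Q=P^j$ with $j=\lceil\log(\overline v/\delta)\rceil$.
\end{proof}

The two lemmas indicate where the threshold lies. Decisions with error $\varepsilon$ yield samples with error $\varepsilon^q$. These yield new decisions with error about $\overline v^{\,\alpha}\varepsilon^{q(1-\alpha)}$. Zero attracts this map when $q(1-\alpha)>1$. When $q(1-\alpha)<1$, the attracting point is $\overline v^{\,\mu}$, where
\begin{equation}\label{eq:mu}
\mu=\frac{\alpha}{1-q(1-\alpha)}.
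\end{equation}
We set $\mu=\infty$ when $\alpha=1-1/q$.

\section{Online Extrapolated Newton's Method}
We now give one algorithm for all bands. It runs a predictor for each accuracy level
\[
\varepsilon_k=e^{-(k+4)^2},\qquad k=0,1,2,\dots
\]
Each level may move the decision only within the tolerance of the previous level. A fine predictor that is still learning therefore cannot spoil the data of a coarse one.

Level $k\ge1$ stores an order $m$, initially $1$, and an ellipsoid $\mathcal E\subset\R^m$ with center $\cc$. To \emph{reset} $\mathcal E$ is to make it the ball of radius $\varepsilon_k^{-q}$ about the origin, which is also its initial value. The coefficients are learned by ellipsoid cuts \cite{GLS}, in the spirit of set-membership identification \cite{Fogel}. We write $\dd_t=\zz_t-\zz_{t-1}$ for $t\ge2$ and $\dd_t=0$ otherwise.

\begin{algorithm}[h]
\caption{Online Extrapolated Newton's Method}\label{alg:1}
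\begin{algorithmic}
\State \textbf{Initialization:} Play $\xx_1$ and set $\zz_1=\mathcal N_1^N(\xx_1)$.
\For{$t=2,3,\dots$}
\State $\yy_t^0=\zz_{t-1}$.
\For{$k=1,\dots,\lfloor\log_2t\rfloor$, with $m,\cc$ of level $k$}
\State $\pp_t^k=\zz_{t-1}+\sum_{j=1}^mc_j\dd_{t-j}$.
\State $\yy_t^k=$ projection of $\pp_t^k$ onto the ball of radius $\varepsilon_{k-1}$ about $\yy_t^{k-1}$.
\EndFor
\State Play $\xx_t=\yy_t^{\lfloor\log_2t\rfloor}$ and set $\zz_t=\mathcal N_t^N(\xx_t)$.
\State Update each of these levels that made a mistake.
\EndFor
\end{algorithmic}
\end{algorithm}

Level $k$ makes a \emph{mistake} in round $t\ge m+2$ if both of the following hold:
\begin{enumerate}
\item $\norm{\xx_i-\zz_i}\le4\varepsilon_{k-1}$ for $i=t-m-1,\dots,t$;
\item the residual $\rr=\pp_t^k-\zz_t$ has $\norm\rr>\varepsilon_k/2$.
\end{enumerate}
The update replaces $\mathcal E$ by the ellipsoid of least volume containing
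\[
\Big\{\cc'\in\mathcal E:\ \sum_{j=1}^m(c_j'-c_j)\,\rr^\top\dd_{t-j}\le0\Big\}.
\]
If the level has now made more than $4m^2\log(4m\varepsilon_k^{-q-1})$ mistakes with its current order, it doubles $m$ and resets $\mathcal E$.

\begin{theorem}\label{thm:up}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold, $e_1\le1/4$, and the optima are in $\mathcal P(S,\overline v)$, where $S$ has occupancy $\alpha$. Algorithm~\ref{alg:1} has the following guarantees.
\begin{enumerate}
\item If $\alpha<1-2^{-N}$, there are $c,C>0$ depending only on $S$ and $N$ such that, for $\overline v\le c$ and all $T$,
\[
\Err(T)\le C,\quad |R_{\mathrm d}(T)|\le lC,\quad\Vio(T)\le aC.
\]
\item If $\alpha\ge1-2^{-N}$ and $0<\mu'<\mu$, there are $c,C>0$ depending only on $S$, $N$ and $\mu'$ such that, for $\overline v\le c$ and all $T$, the bounds \eqref{eq:metrics} hold with
\[
\Err(T)\le C+\overline v^{\,\mu'}T.
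\]
\end{enumerate}
\end{theorem}

We first show that a level is reached whenever suitable filters exist. Let $\delta_k=2(6\varepsilon_{k-1})^q$. For $k\ge1$,
\begin{equation}\label{eq:delta}
\delta_k\le72\varepsilon_{k-1}^2\le72e^{-7}\varepsilon_k\le\varepsilon_k/8.
\end{equation}

\begin{lemma}\label{lem:levels}
In the setting of Theorem~\ref{thm:up}, let $\overline v\le\varepsilon_0/2$ and let $D\ge1$ be an integer. Suppose that for each $k=1,\dots,\bar k$ there is a real polynomial $Q$ of degree at most $Dk^2$ with $Q(0)=1$ and
\begin{equation}\label{eq:level}
\norm{Q\vv}_\infty+\delta_k\norm Q_1\le\varepsilon_k/4.
\end{equation}
Then all $e_t\le1/4$, and $\Err(T)\le C+3\varepsilon_{\bar k}T$, where $C$ depends only on $D$ and $N$.
\end{lemma}
\begin{proof}
Whenever $\yy_t^k$ is defined, $\norm{\xx_t-\yy_t^k}\le\sum_{j\ge k}\varepsilon_j\le2\varepsilon_k$. With $k=0$, Lemma~\ref{lem:newton} gives $e_t\le e_{t-1}^2+\overline v+2\varepsilon_0$. By induction, $e_t\le1/4$ and $e_t\le4^{-t}+4\varepsilon_0$. Consequently $\norm{\dd_t}\le1$, and
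\begin{equation}\label{eq:obs}
\norm{\zz_t-\xx_t^*}\le e_t^q,\qquad\tfrac34e_t\le\norm{\xx_t-\zz_t}\le\tfrac54e_t.
\end{equation}

\emph{Counting mistakes.} Fix $k\le\bar k$ and suppose that its order is $m\ge Dk^2$. Write $Q=1-\sum_{j=1}^mc_j^*w^j$. By \eqref{eq:level}, $\norm{\cc^*}+1\le\norm Q_1\le\varepsilon_k^{-q}$. So the ball $\mathcal B$ of radius $\varepsilon_k/(4m)$ about $\cc^*$ lies in $\mathcal E$ after a reset.

Consider a mistake in round $t$. Its first condition and \eqref{eq:obs} give $e_i\le6\varepsilon_{k-1}$ for $t-m-1\le i\le t$. Hence $\norm{\dd_i-\vv_i}\le\delta_k$ for $t-m\le i\le t$. Put $\rr(\cc')=\sum_jc_j'\dd_{t-j}-\dd_t$, so that $\rr(\cc)=\rr$. By \eqref{eq:level}, $\norm{\rr(\cc^*)}\le\varepsilon_k/4$. For $\cc'\in\mathcal B$ we get $\norm{\rr(\cc')}\le\varepsilon_k/2<\norm\rr$, and thus $\rr^\top(\rr(\cc')-\rr)<0$. The cut is therefore a proper central cut, and it retains $\mathcal B$.

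A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(4m)}$ \cite{GLS}. Comparing volumes, there are at most $4m^2\log(4m\varepsilon_k^{-q-1})$ mistakes with this order, so it is never doubled. It follows that $m\le2Dk^2$ at all times. Summing over the orders used, level $k$ makes at most $C_1k^6$ mistakes, where $C_1=C_1(D,N)$.

\emph{Counting inaccurate rounds.} Call round $t$ \emph{$k$-good} if $t\ge\max\{2,2^k\}$ and $\norm{\yy_t^k-\xx_t^*}\le\varepsilon_k$. Such a round has $e_t\le3\varepsilon_k$ and $\norm{\xx_t-\zz_t}\le4\varepsilon_k$. Let $B_k$ be the number of rounds that are not $k$-good. Since $\norm{\yy_t^0-\xx_t^*}\le e_{t-1}^2+\overline v\le\varepsilon_0$ for $t\ge8$, we have $B_0\le7$.

Suppose that $t\ge2^k$, that rounds $t-2Dk^2-1,\dots,t$ are $(k-1)$-good, and that level $k$ makes no mistake in round $t$. The first condition for a mistake holds, so the second fails. By \eqref{eq:delta} and \eqref{eq:obs}, $\norm{\pp_t^k-\xx_t^*}\le\varepsilon_k/2+\delta_k\le\varepsilon_k$. The ball onto which $\pp_t^k$ is projected contains $\xx_t^*$, so round $t$ is $k$-good. Since round $1$ is never good, this also accounts for the early rounds, and
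\[
B_k\le2^k+(2Dk^2+2)B_{k-1}+C_1k^6.
\]
Thus $\log B_k=O(k\log(k+1))$ for $k\le\bar k$, with a constant that depends only on $D$ and $N$.

Charge each round that is not $\bar k$-good to the least $k$ for which it is not $k$-good. This gives
\[
\Err(T)\le\frac{B_0}4+3\sum_{k=1}^{\bar k}\varepsilon_{k-1}B_k+3\varepsilon_{\bar k}T.
\]
The sum is bounded independently of $\bar k$ because $\varepsilon_{k-1}\le e^{-k^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
If $\varepsilon_k\ge8\overline v$, then $Q=1$ satisfies \eqref{eq:level} by \eqref{eq:delta}. Otherwise $\delta_k<\overline v$. For $\alpha<1$, fix $\alpha'\in(\alpha,1)$ and $\theta<q(1-\alpha')$. Lemma~\ref{lem:filter} gives a polynomial of degree at most $Dk^2$, with $D$ independent of $k$ and of $\overline v\le1$, for which the left side of \eqref{eq:level} is at most
\[
C\,\overline v^{\,\alpha'}\delta_k^{1-\alpha'}\le C_2\,\overline v^{\,\alpha'}\varepsilon_k^\theta.
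\]
Here we used $\log\varepsilon_{k-1}/\log\varepsilon_k\to1$. So \eqref{eq:level} holds whenever
\begin{equation}\label{eq:suff}
4C_2\,\overline v^{\,\alpha'}\le\varepsilon_k^{1-\theta}.
\end{equation}

In case 1, choose $\alpha'<1-1/q$ and $\theta=1$. For small $\overline v$, \eqref{eq:suff} holds for all $k$. Let $\bar k\to\infty$ in Lemma~\ref{lem:levels}.

In case 2, let $\bar k$ be the first index with $3\varepsilon_{\bar k}\le\overline v^{\,\mu'}$. Then $\varepsilon_{\bar k}=\overline v^{\,\mu'+o(1)}$ as $\overline v\to0$. If $\alpha=1$, then $\mu'<1$, and for small $\overline v$ the choice $Q=1$ serves all $k\le\bar k$. If $\alpha<1$, take $\alpha'$ near $\alpha$ and $\theta$ near $q(1-\alpha')<1$, so that $\mu'(1-\theta)<\alpha'$. For small $\overline v$, \eqref{eq:suff} then holds for all $k\le\bar k$. Lemma~\ref{lem:levels} and \eqref{eq:metrics} finish the proof.
\end{proof}

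\begin{remark}
Algorithm~\ref{alg:1} uses the unit $\gamma$, but not $S$, $\overline v$ or $T$. In case 1, there are $O(\log t)$ active levels, each of order $O(\log^2t)$. Beyond its Newton steps, round $t$ then costs $O(n\log^3t+\log^5t)$ real operations. We have not optimized the constants.
\end{remark}

\section{Lower Bounds}
We now show that no algorithm improves the threshold or the exponent \eqref{eq:mu}. Fix $h,L,\beta$. Call an instance \emph{admissible} if $n=2$, $p=1$, the losses are $h$-strongly convex, Assumptions~\ref{as:1}--\ref{as:3} hold with $l=2h\beta$ and $a=1$, the optima are in $\mathcal P(S,\overline v)$, and $\norm{\xx_1^*}\le1/4$. The origin is then a valid initial point for Theorem~\ref{thm:up}.

\begin{theorem}\label{thm:low}
Let $S$ have occupancy $\alpha>1-2^{-N}$ and let $0<\overline v\le1/2$. For every sufficiently large $T$, there are two distributions on admissible instances such that every randomized $N$-call algorithm satisfies:
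\begin{enumerate}
\item $\E\,\Err(T)\ge c\,\overline v^{\,\mu}T$ under the first;
\item $\E R_{\mathrm d}(T)\ge c'T$ and $\E\,\Vio(T)\ge c'T$ under the second.
\end{enumerate}
Here $c>0$ depends only on $S,N,h,L$, and $c'>0$ depends in addition on $\overline v$.
\end{theorem}

The proof compares the information that the oracle supplies with the information that the path demands, as in data-rate theorems for control \cite{NairEvans}. Here the supply depends on the accuracy already reached: one call can at most double the number of known digits.

\subsection{Information in one evaluation}
We write $\Ent$ for differential entropy, or for Shannon entropy when the variable is discrete. We use three published facts.
\begin{itemize}
\item[(F1)] A nonconstant affine function of a uniform point of a convex body has a log-concave density. A log-concave density on $\R$ with standard deviation $\sigma$ is at most $1/\sigma$ \cite{LV}.
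\item[(F2)] The section of $[-r,r]^T$ by an $m$-dimensional linear subspace has volume at least $(2r)^m$ \cite{Vaaler}.
\item[(F3)] If unit vectors $\theta_i$ and weights $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=I$, then $\Ent(X)\le\sum_ic_i\Ent(\theta_i^\top X)$ for every bounded random vector $X$ of finite entropy. This is the entropic form of the geometric Brascamp--Lieb inequality \cite{Ball,CCE}.
\end{itemize}

\begin{lemma}\label{lem:hard}
For every $L_0>0$ there are $c_0\in(0,1)$ and functions $g_u:\R\to\R$, indexed by $u\in\R$, such that:
\begin{enumerate}
\item $g_u'(u)=0$, $\frac12\le g_u''\le\frac32$, and $g_u''$ is $L_0$-Lipschitz;
\item for each $\xi$, the set $\R\setminus\{\xi\}$ has a countable partition into intervals such that $(g_u,g_u',g_u'')(\xi)$ depends only on the cell containing $u$, and that cell has length at least $c_0\min\{1,|u-\xi|\}^2$.
\end{enumerate}
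\end{lemma}
\begin{proof}
Let $0<\lambda\le1/2$, and let $u^{[j]}$ be $u$ rounded down to the grid $\lambda4^{-j}\Z$. These grids are nested. Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $g_u(\xi)=\frac12(\xi-u^{[0]})^2+\sum_{j\ge0}\phi_j(\xi)$, where
\[
\phi_j(\xi)=\tfrac12\chi\big(2^j(\xi-u^{[j]})\big)\big[(\xi-u^{[j+1]})^2-(\xi-u^{[j]})^2\big].
\]
The bracket is an affine function of $2^j(\xi-u^{[j]})$ with coefficients $O(\lambda8^{-j})$. So $|\phi_j^{(i)}|\le C\lambda2^{(i-3)j}$ for $i\le3$, with an absolute constant $C$. The series converges uniformly with two derivatives, and $|g_u''-1|\le2C\lambda$.

Since $|u-u^{[j]}|\le2^{-j-1}$, the derivative $\phi_j'''(\xi)$ vanishes unless $\frac12\le2^j|\xi-u|\le\frac52$. This holds for at most three $j$, so $g_u''$ is $3C\lambda$-Lipschitz. Each cutoff equals $1$ near $u$, so
\[
g_u'(u)=u-u^{[0]}+\sum_{j\ge0}(u^{[j]}-u^{[j+1]})=0.
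\]
Part 1 follows for small $\lambda$.

For $u\ne\xi$, let $j$ be the first index with $|\xi-u^{[j]}|>3\cdot2^{-j}$. Assign to $u$ the cell $[u^{[j]},u^{[j]}+\lambda4^{-j})$. All points of this cell have the same $u^{[0]},\dots,u^{[j]}$, so the cells form a partition. For $i\ge j$ we have $|\xi-u^{[i]}|>\frac52 2^{-j}$, so these $\phi_i$ all vanish near $\xi$. The other terms are determined by the cell.

If $j=0$, the cell has length $\lambda$. If $j\ge1$, minimality gives $|\xi-u|\le6\cdot2^{-j}+\lambda4^{1-j}\le7\cdot2^{-j}$. We may take $c_0=\lambda/49$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $U$ have a log-concave density supported in an interval of length $1$, and let $k\in\{1,2\}$. Let $Y$ be the cell containing $U$ in a countable partition of $\R\setminus\{\xi\}$ into intervals. Suppose that the cell of each $u$ has length at least $c_0\min\{1,|u-\xi|\}^k$, where $c_0<1$. Then, with $C=C(c_0)$,
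\[
\Ent(U\mid Y)=\Ent(U)-\Ent(Y)\ge k\,\Ent(U)-C.
\]
\end{lemma}
\begin{proof}
Let $\sigma\le1$ be the standard deviation of $U$, and let $\nu$ be the law with density $e^{-|y-\E U|/\sigma}/(2\sigma)$. The cell of $u$ has a subinterval that contains $u$ and has length $c_0\sigma^k\min\{1,|u-\xi|/\sigma\}^k\le\sigma$. The $\nu$-measure of the cell is therefore at least
\[
\tfrac12c_0\sigma^{k-1}\min\{1,|u-\xi|/\sigma\}^k\,e^{-1-|u-\E U|/\sigma}.
\]
By (F1), $\E\log^+(\sigma/|U-\xi|)\le\frac2\sigma\int_0^\sigma\log(\sigma/y)\,\mathrm dy=2$. Gibbs' inequality now gives
\[
\Ent(Y)\le-\E\log\nu(Y)\le(k-1)\log\frac1\sigma+\log\frac2{c_0}+2k+2.
\]
Finally, $\Ent(U)\le\log\sigma+\frac12\log(2\pi e)$. The identity in the statement holds because $Y$ is a function of $U$.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
By conditioning on its random seed, we may assume that the algorithm is deterministic. Below, $C$ is independent of $T$, of $\overline v$ and of the algorithm.

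\emph{Step 1: the instances.} Write $\xx=(\xi,\xi')$. Given scalars $u_t$, let
\[
f_t(\xx)=2h\,g_{u_t}(\xi)+h\,\xi'^2,
\]
with $L_0=L/(2h)$ in Lemma~\ref{lem:hard}. The constraint is $\xi=u_t$ in a set $\mathcal J\subset\{1,\dots,T\}$ of rounds, and $\xi'=0$ in the others. In both cases $\xx_t^*=(u_t,0)$. This point is also the unconstrained minimizer, so
\begin{equation}\label{eq:sc}
f_t(\xx_t)-f_t(\xx_t^*)\ge\tfrac h2e_t^2.
\end{equation}

For part 1, take $\mathcal J=\emptyset$, $S'=S$ and $s_t=1$. For part 2, fix an integer $J\ge2$ so large that the band
\[
S'=\{\omega:[\omega-2\pi/J,\omega+2\pi/J]\subset S\}
\]
has occupancy above $1-1/q$. Let $\mathcal J$ consist of the multiples of $J$ in $\{1,\dots,T\}$. Pick $\omega_0\in S'$ and set
\[
s_t=\sin\frac{\pi t}J,\qquad\psi(t)=\cos(\omega_0t)\Big(\frac{\sin(\pi t/J)}{\pi t/J}\Big)^2.
\]
The sequence $\psi$ has spectrum in $S$. It equals $1$ at $0$, vanishes at the other multiples of $J$, and satisfies $\sum_{i\in J\Z}|\psi(t-i)|\le1$.

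Let $\mathcal V\subset\R^T$ be the space of real $T$-periodic sequences whose frequencies $2\pi j/T$ lie in $S'$. Write $\dim\mathcal V=\rho T$. As $T\to\infty$, $\rho$ tends to the occupancy of $S'$. We take $T$ large enough that $1-q(1-\rho)>0$.

Put $r=\overline v/4$. Draw $W$ uniformly from $\mathcal V\cap[-r,r]^T$, and draw $Z_i$, $i\in\mathcal J$, uniformly from $[-r,r]$, all independently. For $t\in\Z$, define
\[
u_t=s_tW_t+\sum_{i\in\mathcal J}Z_i\psi(t-i).
\]
Then $|u_t|\le\overline v/2$ and $u$ has spectrum in $S$, so the instance is admissible. For $t\in\mathcal J$ we have $u_t=Z_t$.

\emph{Step 2: the information supplied.} In a round $t\notin\mathcal J$, we answer each call by revealing the cell of $u_t$ from Lemma~\ref{lem:hard}. In a round $t\in\mathcal J$, we reveal $Z_t$. Let $\I_t$ be everything revealed up to the end of round $t$. Almost surely, it determines all that the algorithm has observed. Define
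\[
H_t^-=\Ent(u_t\mid\I_{t-1}),\qquad H_t^+=\Ent(u_t\mid\I_t),
\]
the latter only for $t\notin\mathcal J$. These quantities are nonpositive because $|u_t|\le1/4$.

Let $\Theta$ consist of $W$ and the $Z_i$ not yet revealed. Each answer restricts $\Theta$ to a slab or fixes one of its coordinates. Given the answers so far, $\Theta$ is thus uniform on a convex body. By (F1), Lemma~\ref{lem:info} with $k=2$ applies conditionally at every call. Applying it $N$ times gives
\begin{equation}\label{eq:supply}
H_t^+\ge qH_t^--C,\qquad t\notin\mathcal J.
\end{equation}

Revealing a cell lowers the conditional entropies of $\Theta$ and of $u_t$ by the same amount, namely the conditional entropy of the cell. Revealing $Z_t$ and removing it from $\Theta$ lowers the conditional entropy of $\Theta$ by $H_t^-$, by the chain rule. All these entropies are finite by induction, since a bounded vector of finite entropy has marginals of finite entropy. Summing over the rounds,
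\begin{equation}\label{eq:chain}
\Ent(W,Z)=\sum_{t\in\mathcal J}H_t^-+\sum_{t\notin\mathcal J}(H_t^--H_t^+)+\Ent(W\mid\I_T).
\end{equation}
Here the sums run over $1\le t\le T$, and the entropy of $W$ is taken in $\mathcal V$.

\emph{Step 3: the information demanded.} By (F2), $\Ent(W,Z)\ge(\rho T+|\mathcal J|)\log(2r)$.

The space $\mathcal V$ is invariant under cyclic shifts. Its orthogonal projector therefore has all diagonal entries equal to $\rho$. The columns of the projector, divided by $\sqrt\rho$, are unit vectors $\theta_t\in\mathcal V$ with $\sum_t\rho\,\theta_t\theta_t^\top=I$ on $\mathcal V$ and $\theta_t^\top W=W_t/\sqrt\rho$. Applying (F3) conditionally,
\[
\Ent(W\mid\I_T)\le\rho\sum_{t=1}^T\Ent(W_t\mid\I_T)+\frac{\rho T}2\log\frac1\rho.
\]
The terms with $t\in\mathcal J$ are nonpositive. For $t\notin\mathcal J$, all $Z_i$ are known from $\I_T$, so
\[
\Ent(W_t\mid\I_T)=\Ent(u_t\mid\I_T)-\log|s_t|\le H_t^++C.
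\]
Substituting these bounds into \eqref{eq:chain} and using \eqref{eq:supply}, we obtain
\begin{multline}\label{eq:master}
\sum_{t\in\mathcal J}H_t^-+\big(1-q(1-\rho)\big)\sum_{t\notin\mathcal J}H_t^-\\
\ge(\rho T+|\mathcal J|)\log\frac{\overline v}2-CT.
\end{multline}

\emph{Step 4: from entropy to error.} The first coordinate $\xi_t$ of the decision is a function of $\I_{t-1}$. The Laplace law maximizes entropy for a given mean absolute value, so
\begin{equation}\label{eq:lap}
\E|\xi_t-u_t|\ge\tfrac1{2e}\exp(H_t^-).
\end{equation}

In part 1, $\rho\to\alpha$, and \eqref{eq:master} gives $\frac1T\sum_tH_t^-\ge\mu\log\overline v-C$ for large $T$. Jensen's inequality and \eqref{eq:lap} give the claim.

In part 2, we drop the second term on the left of \eqref{eq:master}, which is nonpositive. Since $|\mathcal J|=\lfloor T/J\rfloor$, the average of $H_t^-$ over $\mathcal J$ is bounded below independently of $T$. In these rounds the violation is $|\xi_t-u_t|$. Jensen's inequality and \eqref{eq:lap} give $\E\,\Vio(T)\ge c'T$. As $\Err(T)\ge\Vio(T)$, the regret bound follows from \eqref{eq:sc} and the Cauchy--Schwarz inequality, after decreasing $c'$.
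\end{proof}

The same argument separates a Newton step from a gradient step.

\begin{corollary}\label{cor:grad}
Let $\alpha>0$ and $0<\overline v\le1/2$. Consider randomized algorithms that observe only $\Am_t$, $\bb_t$ and one gradient of $f_t$ per round. For large $T$, some distribution on admissible instances with quadratic losses forces $\E\,\Err(T)\ge c\,\overline vT$, where $c=c(\alpha)>0$.
\end{corollary}
\begin{proof}
Use the path and constraints of part 1, with $f_t=\frac h2[2^{X_t}(\xi-u_t)^2+\xi'^2]$ and independent $X_t$ uniform on $[0,1)$. A gradient at $\xi$ reveals only $y=2^{X_t}(\xi-u_t)$. The fractional part $\vartheta$ of $\log_2|y|$ is uniform and independent of $W$ and of the past, so revealing it changes no conditional law. Given $\vartheta$, the value $y$ is determined by the cell of $u_t$ in the partition with breakpoints $\xi\pm2^{\vartheta+j}$, $j\in\Z$. This cell has length at least $|u_t-\xi|/2$. Lemma~\ref{lem:info} applies with $k=1$. Hence \eqref{eq:master} holds with $q=1$, for which $\mu=1$.
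\end{proof}

\section{Analytic Optima}
Nonlinear problems with analytic data typically have optima that are analytic in time but not band-limited. We say that the optima belong to $\mathcal A(K,R)$ if $\xx_t^*=\varphi(t)$, where $\varphi$ is holomorphic and $\norm\varphi\le R$ on the strip $|\mathrm{Im}\,\zeta|<K$. Time is counted in rounds, so $K$ is proportional to the sampling rate. Set
\[
\kappa=\frac\pi{4K},\qquad\Pi_m=\prod_{i=1}^m\tanh(\kappa i),\qquad\Pi_0=1.
\]
Gauss's identity $\Pi_\infty=\sum_{j\in\Z}(-1)^je^{-2\kappa j^2}$ and Poisson summation give
\[
\Pi_\infty=(1+o(1))\sqrt{8K}\,e^{-\pi K/2}\qquad(K\to\infty).
\]

For a parameter $s>2$, define $P_m(w)=\sum_{j=0}^mp_{m,j}w^j$ by
\[
p_{m,j}=(-1)^j\frac{\Pi_m}{\Pi_j\Pi_{m-j}}\sech^s(\kappa j).
\]
The case $s=2$ is the classical Blaschke-product formula for optimal recovery from exact data \cite{Osipenko}. Taking $s$ slightly larger damps the noise enough for one Newton step to absorb it.

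\begin{algorithm}[h]
\caption{Extrapolated Newton's Method, Analytic Optima}\label{alg:2}
\begin{algorithmic}
\State \textbf{Parameters:} $K$, $s$, $\ell=\lceil\log K\rceil+2$, $m^*=\lceil K\log K\rceil$.
\State After each decision, compute $\zz_t=\mathcal N_t(\xx_t)$.
\State \textbf{Stage 1:} Play $\xx_1$, then $\xx_t=\zz_{t-1}$ for $t=2,\dots,\ell$.
\For{stage $m=2,\dots,m^*$}
\State For $m\ell$ rounds, play $\xx_t=-\sum_{j=1}^mp_{m,j}\zz_{t-j}$.
\EndFor
\State Keep the rule of stage $m^*$ thereafter.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:an}
Fix $R,\eta>0$.
\begin{enumerate}
\item There are $s=s(\eta)>2$ and $K_0=K_0(R,\eta)$ with the following property. If Assumptions~\ref{as:1}--\ref{as:3} hold, $e_1\le1/4$, and the optima are in $\mathcal A(K,R)$ with $K\ge K_0$, then Algorithm~\ref{alg:2} has
\[
e_t\le(1+\eta)R\,\Pi_\infty
\]
for all $t\ge t_0$, where $t_0=O(K^2\log^3K)$. The regret and violation of such a round are at most $le_t$ and $ae_t$.
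\item Consider any randomized algorithm that sees each problem in full after playing. For every $t\ge2$, some instance with $n=2$, $a=1$ and optima in $\mathcal A(K,R)$ has
\[
\E e_t\ge\E\norm{\Am_t\xx_t-\bb_t}\ge R\,\Pi_\infty.
\]
For every $T$, some such instance has
\[
\E\,\Vio(T)\ge\frac{(T-1)R\,\Pi_\infty}{\sqrt2\,(1+4K)}.
\]
\end{enumerate}
\end{theorem}

Thus the worst-case error of a round is optimal up to $1+\eta$, and the long-run violation has the optimal exponent $\pi K/2$. We first bound the bias and the noise gain of the filters.

\begin{lemma}\label{lem:an}
Let $s>2$, $I_s=\frac1\pi\int_\R(2/\cosh2y)^{s/2}\,\mathrm dy$, and $\Lambda_m=\sum_{j=1}^m|p_{m,j}|$. For $\varphi$ as above,
\begin{equation}\label{eq:bias}
\norm{(P_m\varphi)_t}\le I_sR\,\Pi_m.
\end{equation}
Moreover, $I_s\to1$ as $s\downarrow2$, and for fixed $s$,
\begin{equation}\label{eq:gain}
\sup_{m\ge2}\Lambda_m\Pi_{m-1}\to0\qquad(K\to\infty).
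\end{equation}
\end{lemma}
\begin{proof}
In the strip, $\cosh(\kappa\zeta)$ has positive real part, so
\[
G(\zeta)=\frac{\kappa\,\Pi_m\,\varphi(t+\zeta)\sech^s(\kappa\zeta)}{\prod_{i=0}^m\tanh(\kappa(\zeta+i))}
\]
is meromorphic. Its only possible poles are $\zeta=-j$, $0\le j\le m$, with residues $p_{m,j}\varphi(t-j)$. It decays exponentially as $|\mathrm{Re}\,\zeta|\to\infty$. Integrate along the lines $\mathrm{Im}\,\zeta=\pm K'$ and let $K'\uparrow K$. Since $|\tanh(y\pm\mathrm i\pi/4)|=1$ and $|\sech(y\pm\mathrm i\pi/4)|^2=2/\cosh2y$, we obtain \eqref{eq:bias}. Dominated convergence gives $I_s\to I_2=1$.

For \eqref{eq:gain}, write
\[
\Lambda_m\Pi_{m-1}=\sum_{j=1}^m\frac{\Pi_m}{\Pi_j}\cdot\frac{\Pi_{m-1}}{\Pi_{m-j}}\,\sech^s(\kappa j).
\]
The two ratios together contain $m-1$ factors, each at most $\tanh(\kappa m)$. So the sum is at most $m\tanh(\kappa m)^{m-1}$.

Fix $\theta\in(2/s,1)$. Put $j_0=\frac\theta{2\kappa}\log\frac1\kappa$ and $j_1=j_0+2/\kappa$. From $\tanh y\le1-e^{-2y}$ we get $\tanh(\kappa i)\le\exp(-e^{-4}\kappa^\theta)$ for $i\le j_1$. There are three cases.

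If $2\le m\le1/(2\kappa)$, the sum is at most $m(\kappa m)^{m-1}\le\kappa m^22^{2-m}\le5\kappa$.

If $1/(2\kappa)<m\le j_1$, it is at most $j_1\exp\big(-e^{-4}\kappa^\theta(\frac1{2\kappa}-1)\big)$.

If $m>j_1$, the terms with $j>j_0$ total at most $2^s\sum_{j>j_0}e^{-s\kappa j}=O(\kappa^{\theta s/2-1})$. For $j\le j_0$, the ratio $\Pi_m/\Pi_j$ contains at least $1/\kappa$ factors with index in $(j_0,j_1]$. These terms total at most $j_0\exp(-e^{-4}\kappa^{\theta-1})$.

Each bound is independent of $m$ and tends to zero with $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
\emph{Part 1.} Choose $s>2$ with $I_s<1+\eta/2$. Let $E_1=2R/K$ and $E_m=(1+\eta/2)R\,\Pi_m$ for $m\ge2$. For large $K$, this sequence is decreasing and below $1$, and $E_{m-1}/E_m=O(K)$ uniformly in $m$. By \eqref{eq:gain},
\[
\vartheta=\sup_{m\ge2}\Lambda_mE_{m-1}\to0.
\]
We show by induction that the last $2m$ rounds of stage $m$ have error at most $E_m$.

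Cauchy's estimate bounds the increments by $R/K$. In stage 1, Lemma~\ref{lem:newton} therefore gives $e_t\le1/4$ and $e_t\le4^{-t}+4R/(3K)$ for large $K$. This is at most $E_1$ for $t\in\{\ell-1,\ell\}$.

Let $m\ge2$. The $m\le2(m-1)$ rounds preceding stage $m$ have error at most $E_{m-1}$. Whenever the last $m$ errors obey this bound, \eqref{eq:bias} and Lemma~\ref{lem:newton} give
\begin{align*}
e_t&\le I_sR\,\Pi_m+\Lambda_m\max_{1\le j\le m}e_{t-j}^2\\
&\le I_sR\,\Pi_m+\vartheta\max_{1\le j\le m}e_{t-j}.
\end{align*}
Once $\vartheta\le1-I_s/(1+\eta/2)$, the right side is again at most $E_{m-1}$. The inequality thus holds throughout the stage. In the $i$th block of $m$ rounds, it gives
\[
e_t\le\frac{I_sR\,\Pi_m}{1-\vartheta}+\vartheta^iE_{m-1}.
\]
For $i\ge\ell-1$ and $\vartheta\le e^{-2}$, the last term is at most $K^{-2}E_{m-1}=O(E_m/K)$. So $e_t\le E_m$ for large $K$, uniformly in $m$. This completes the induction.

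For $m=m^*$, the same bound holds in all later blocks. Also, $\log(\Pi_{m^*}/\Pi_\infty)=O(e^{-2\kappa m^*}/\kappa)=O(K^{1-\pi/2})$, so $E_{m^*}\le(1+\eta)R\,\Pi_\infty$ for large $K$. The stages last $O(\ell\,m^{*2})$ rounds in total.

\emph{Part 2.} Take $f_t(\xi,\xi')=h\xi'^2/2$ with the constraint $\xi=u(t)$, so that $\xx_t^*=(u(t),0)$. The Blaschke product $B(\zeta)=\prod_{j\ge1}\tanh(\kappa(\zeta+j))$ is bounded by $1$ on the strip, vanishes at the negative integers, and has $B(0)=\Pi_\infty$. The two paths $u(\zeta)=\pm RB(\zeta-t)$ vanish in all rounds before $t$ and differ by $2R\,\Pi_\infty$ in round $t$. This proves the first claim.

For the second, take independent uniform signs $\sigma_i$ and
\[
u(\zeta)=\frac R{\sqrt2(1+4K)}\sum_{i=2}^T\sigma_iB(\zeta-i)\sech(\kappa(\zeta-i)).
\]
On the strip, $|\sech(\kappa\zeta)|\le\sqrt2\sech(\kappa\,\mathrm{Re}\,\zeta)$. For real $y$, $\sum_{i\in\Z}\sech(\kappa(y-i))\le1+\pi/\kappa=1+4K$. Hence $|u|\le R$. The value $u(t)$ depends only on $\sigma_2,\dots,\sigma_t$, and the coefficient of $\sigma_t$ is $R\,\Pi_\infty/(\sqrt2(1+4K))$. The decision $\xi_t$ depends only on the earlier signs and the random seed. So $\E|\xi_t-u(t)|$ is at least this coefficient for $2\le t\le T$.
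\end{proof}

\section{Network Flow Example}
We illustrate Theorem~\ref{thm:an} analytically on a network flow problem, the application considered in \cite{OPENM}. Let $\Am$ be the incidence matrix, with one row removed, of a connected network that is not a tree. Let the arc costs be real-analytic and strongly convex, for example positive multiples of $\cosh$. Let the demand vector be a nonconstant, periodic, real-analytic function of time, sampled with period $\tau$.

By the analytic implicit function theorem, the optimal flow is real-analytic and periodic. It therefore extends boundedly to a strip of some half-width $\varrho>0$. Assumptions~\ref{as:1}--\ref{as:3} hold uniformly by compactness, and $K=\varrho/\tau$.

Each decision of \texttt{OPEN-M} serves the previous demand. Its violation in round $t$ is exactly $\norm{\bb_t-\bb_{t-1}}$, which is of order $\tau$ on average. Given $\varrho$ and a good initial point, Algorithm~\ref{alg:2} makes the same single Newton update per round. For small $\tau$ and after its transient, its regret and violation per round are $O(\tau^{-1/2}e^{-\pi\varrho/(2\tau)})$.

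\section{Conclusion}
Under local regularity, a good initial point and sufficiently small increments, $N$ Newton steps per round track band-limited optima with bounded regret and violation when the occupancy is below $1-2^{-N}$. Above this value, both metrics are linear in the worst case for every $N$-call algorithm. For rapidly sampled analytic optima, a single step is asymptotically as accurate in the worst case as full information.

At occupancy exactly $1-2^{-N}$, Theorem~\ref{thm:up} makes the long-run average error smaller than any power of $\overline v$ as $\overline v\to0$. We do not know whether the cumulative error can be bounded there. The best dependence of the admissible $\overline v$ on the band also remains open, as does the effect of noisy evaluations.

\end{document}
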